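# Recovery without Tracking: Sharp Langevin Intensities for Posterior Dynamics with Diffusion Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior dynamics of Liu, Pang, Wang, and Zheng solve a linear inverse problem by following a path of surrogate posteriors, with a free Langevin intensity that keeps the sampler near the path. We ask how much intensity is needed to follow this path, and whether less is enough to find the image. We answer both questions for arbitrary compactly supported priors. Suppose that the image has prior mass $e^{-L}$ and that the continued likelihood sees a fraction $\theta$ of its squared distance to every competitor. The two worst-case intensities are then $e^{(\gamma_{\rm tr}(\theta)+o(1))L}$ and $e^{(\gamma_{\rm rec}(\theta)+o(1))L}$, with explicit exponents and matching lower bounds. The exponents agree for $\theta\le1/4$, and recovery is exponentially cheaper for $\theta>1/4$. For $\theta>1/2$, polynomial intensity recovers the image, even though the sampler may be almost singular to the surrogate posterior along the way. The recovery bound is independent of dimension and assumes no functional inequality.

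## 1. Introduction

A linear imaging problem asks for an image $x\in\mathbb R^d$ given
$$
y=Ax+e,\qquad A\in\mathbb R^{m\times d},
$$
where $e$ is noise of level $\sigma_d\ge0$. A diffusion model describes the image prior $p_0$ through the smoothed densities $\pi_\lambda=p_0*\mathcal N(0,q_\lambda I)$, with $q_\lambda=e^{-2\lambda}$. Liu, Pang, Wang, and Zheng [1] couple each of these densities to the data through the surrogate posterior
$$
\bar\pi_\lambda(z)\propto\pi_\lambda(z)\exp\!\Big[-\tfrac12(Az-y)^\top\Gamma_\lambda^{-1}(Az-y)\Big],
\qquad \Gamma_\lambda=\sigma_d^2I+\eta_\lambda AA^\top .
$$
They reconstruct the image by running
$$
dZ_\lambda=(1+\zeta)q_\lambda\nabla\log\bar\pi_\lambda(Z_\lambda)\,d\lambda+\sqrt{2\zeta q_\lambda}\,dW_\lambda \tag{1.1}
$$
and denoising the final state. The user chooses the continuation schedule $\eta_\lambda$ and the relative Langevin intensity $\zeta$.

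The convergence theorem in [1] is based on *tracking*. Under a log-Sobolev inequality and a bound on the transport defect, it controls the distance between $\bar\pi_\lambda$ and the law $\mu_\lambda$ of $Z_\lambda$. The experiments mainly measure *recovery*, the distance from the denoised output to the image. For a multimodal prior, the theorem does not say which $\zeta$ achieves either goal. It also leaves open whether tracking is needed for recovery.

Two quantities determine the answer. The first is the prior mass $e^{-L}$ near the image. The second is the *visibility* $\theta=\delta/(1+\kappa)$. Here $\delta$ is a lower bound on the observed fraction of the energy in the difference between the image and any competitor, and $\kappa$ measures the continuation; for noiseless data one may think of $\eta_\lambda=\kappa q_\lambda$. Define
$$
\gamma_{\rm rec}(\theta)=\begin{cases}\dfrac{1-\theta}{4\theta},&0<\theta\le\frac13,\\[2mm] \dfrac{1-2\theta}{1-\theta},&\frac13\le\theta\le\frac12,\\[2mm] 0,&\frac12\le\theta<1,\end{cases}
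\qquad\quad
\gamma_{\rm tr}(\theta)=\begin{cases}\dfrac{1-\theta}{4\theta},&0<\theta\le\frac14,\\[2mm] 1-\theta,&\frac14\le\theta<1.\end{cases}
$$

We prove that these are the exact worst-case exponents of (1.1). The result has three parts.

- **Sufficient intensity for every prior.** Intensity $e^{(\gamma_{\rm rec}+o(1))L}$ gives recovery in every dimension, and polynomial intensity suffices when $\theta>1/2$. Intensity $e^{(\gamma_{\rm tr}+o(1))L}$ gives tracking, provided also that $\zeta\gg\sqrt m$ (Theorem 3.5).
- **Matching lower bounds.** Neither exponent can be reduced, even with a scale-dependent intensity (Theorem 3.7). Hence, for $\theta>1/4$, no argument based on tracking the whole path can give the correct recovery cost.
- **Typical images.** For an image drawn from a prior with $n$ atoms, the worst-case intensity for recovery is $n^{\gamma_{\rm rec}+o(1)}$ (Corollary 3.8).

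## 2. Related work and positioning

***Annealed posterior samplers.*** Products of a smoothed prior and an inflated likelihood were used by Jalal et al. [2]. Annealed Langevin dynamics can be controlled by the Wasserstein action of the path [3]. Parulekar et al. [4] use this approach to track the posterior of a noised prior, with a Fisher-divergence guarantee for the clean posterior. Xun, Gupta, and Price [5] treat globally or locally log-concave priors. The closest positive result is that of Lee, Xu, and Chi [6], who prove polynomial-time recovery and sampling along such a product path for the Bernoulli–Gaussian prior. Their analysis includes discretization and score errors, which we do not treat.

***Recovery guarantees and obstructions.*** Our geometric hypothesis is a one-point version of the set-restricted eigenvalue condition of Bora et al. [7]. A factor-two condition analogous to $\theta>1/2$ appears for projected gradient descent [8]. Leong and Traonmilin [9] prove recovery for a deterministic diffusion iteration with convex or low-rank Gaussian mixture models under restricted isometry. On the negative side, diffusion posterior sampling is intractable in general [10], geometric tempering can be exponentially slow [11], and the bias of surrogate paths has a Feynman–Kac representation [12].

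***Annealing and functional inequalities.*** In classical simulated annealing, the energy barrier for reaching the set of minimizers [13] can be smaller than the barrier governing the spectral gap [14]. Recovery by chains that have not mixed is also studied in [15]. We use weak Poincaré inequalities [16], which Huang et al. [17] applied to annealing. Bounding the variance of a mixture through differences of component means is a standard method [18]. Dimension-free inequalities for Gaussian convolutions appear in [19].

***Position of this work.*** We allow an arbitrary prior and determine the constant in the exponent, from above and below. To our knowledge, neither exponent nor the gap between them was previously known. The recovery proof shows that the sampler is nearly dominated by a large multiple of an unnormalized reference path. Optimizing this multiple produces $\gamma_{\rm rec}$.

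## 3. Critical Langevin intensities

We first construct the reference path. We then bound the sampler mass that exceeds it, and finally show that the resulting intensities are necessary.

### 3.1. Visibility and a reference path

Throughout, $p_0$ has compact support, $A$ has full row rank, and $\Pi=A^+A$ is the projector onto its row space. The denoiser is
$$
D_\lambda(z)=z+q_\lambda\nabla\log\pi_\lambda(z)=\mathbb E[X\mid X+\sqrt{q_\lambda}\,G=z],
$$
where $X\sim p_0$ and $G$ is an independent standard Gaussian vector. We often omit the subscript $\lambda$.

The dynamics run on $[\lambda_0,\Lambda]$, with $T=\Lambda-\lambda_0$ and $\mu_{\lambda_0}=\bar\pi_{\lambda_0}$. Another initial law changes every probability below by at most its total-variation distance from $\bar\pi_{\lambda_0}$. For example, any Gaussian component of the mixture $\bar\pi_{\lambda_0}$ is within $\operatorname{diam}(\operatorname{supp}p_0)/\sqrt{q_{\lambda_0}}$ of it.

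**Assumption 3.1.** There are a point $x_*$ with $Ax_*=y$ and numbers $\delta\in(0,1]$, $\kappa>0$, $\varepsilon\ge0$, and $1\le s\le L$ such that:

1. $p_0\{|x-x_*|\le\varepsilon\}\ge e^{-L}$.
2. $|\Pi(x-x_*)|\ge\sqrt\delta\,|x-x_*|-\varepsilon$ for $p_0$-almost every $x$.
3. On $[\lambda_0,\Lambda]$, the schedule $\eta$ is $C^1$, and $|\dot\eta|\le4\eta$, $\ 0\prec\Gamma\preceq\kappa qAA^\top$, $\ \varepsilon^2\le sq$.

We set $\theta=\delta/(1+\kappa)$. The letter $C$ denotes constants that depend only on $\theta$.

The assumption covers noisy data. If conditions 1 and 2 hold at $x^\circ$ with radius $\varepsilon_0$ and $y=Ax^\circ+e$, then they hold at $x_*=x^\circ+A^+e$ with $\varepsilon=\varepsilon_0+2|A^+e|$. Both schedules of [1], namely $\eta=q$ and $\eta=q^2/(q+\tau_c^2)$, satisfy the schedule conditions with $\kappa=1+\sigma_d^2\|A^+\|^2/q_\Lambda$.

Translate coordinates so that $x_*=0$ and $y=0$, and put
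$$
K=qA^\top\Gamma^{-1}A,\qquad M=(I+K)^{-1},\qquad N=1+2\sup_\lambda\|K_\lambda\|.
$$
When $\sigma_d=0$ and $\eta=\kappa q$, we have $K=\Pi/\kappa$ and $N=1+2/\kappa$. The generator of (1.1) is
$$
\mathcal L=(1+\zeta)\big(D(z)-M^{-1}z\big)\cdot\nabla+\zeta q\Delta .
$$

For a matrix $0\prec S\preceq I$, let $\varphi_x$ be the density of $\mathcal N(Sx,qS)$ and define
$$
w(dx)=\exp\!\Big[L+\frac s2-\frac{x^\top(I-S)x}{2q}\Big]p_0(dx),\qquad \nu=\int\varphi_x\,w(dx),\qquad \hat\nu=\frac{\nu}{\nu(\mathbb R^d)}. \tag{3.1}
$$
Expanding the square gives
$$
J(dx,dz):=w(dx)\varphi_x(z)\,dz\ \propto\ e^{-z^\top S^{-1}z/2q}\,e^{(x\cdot z-|x|^2/2)/q}\,p_0(dx)\,dz. \tag{3.2}
$$
Thus $\mathbb E_J[x\mid z]=D(z)$ for every $S$, and $\hat\nu=\bar\pi$ when $S=M$.

With $S=M$, the transport defect has a contribution from every measured coordinate. We remove it by using the covariance that (1.1) produces for a point prior:
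$$
\dot S=2\zeta I-2\big(\zeta I+(1+\zeta)K\big)S,\qquad S_{\lambda_0}=M_{\lambda_0}. \tag{3.3}
$$

**Proposition 3.2 (Reference path with a dimension-free defect).** *Let Assumption 3.1 hold, let $\zeta\ge8$ be constant, and let $S$ solve (3.3). Define $r$ by $\partial_\lambda\nu-\mathcal L^*\nu=r\nu$. At every scale:*

1. *$N^{-1}I\preceq S\preceq I-\Pi/(1+\kappa)$ and $1\le\nu(\mathbb R^d)\le e^{L+s/2}$.*
2. *$\int e^{\theta|D(z)|^2/4q}\,d\nu\le e^{L+s}$.*
3. *If $\ell\in\mathbb R$ and $e^\ell\nu(E)\le1$, then $e^\ell\int_Er^2\,d\nu\le CN(L+\ell_+)^2$.*
4. *$\|\hat\nu-\bar\pi\|_{\rm TV}\le C(L+\sqrt m)/\zeta$.*

Appendix A contains the proof. By part 2, a law dominated by $e^{CL}\nu$ already recovers the image, although it may be far from $\bar\pi$.

### 3.2. Excess mass and sufficient intensities

To measure the failure of domination, let
$$
\psi(t)=\int_0^t\min\{(u-1)_+,1\}\,du .
$$
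For $t\ge0$, this function satisfies
$$
0\le\psi(t)\le t\le\psi(t)+\tfrac32,\qquad (t-1)_+\le\psi(t)+\sqrt{2\psi(t)}. \tag{3.4}
$$
The next identity is the counterpart for $\psi$ of the entropy identity in [1].

**Proposition 3.3 (Excess-mass identity).** *Let $\zeta_\lambda\ge0$ be continuous. Let $\tilde\nu>0$ be $C^{1,2}$, with $\partial_\lambda\tilde\nu-\mathcal L^*\tilde\nu=\tilde r\tilde\nu\in L^1([\lambda_0,\Lambda]\times\mathbb R^d)$. Put $f=\mu/\tilde\nu$, $h=\psi'(f)$, and $\Psi=\int\psi(f)\,d\tilde\nu$. Then $\Psi$ is absolutely continuous and*
$$
\Psi'=-\zeta q\int|\nabla h|^2\,d\tilde\nu-\int\big(h+\tfrac12h^2\big)\,\tilde r\,d\tilde\nu . \tag{3.5}
$$

The proof is given in Appendix B. To bound the dissipation from below, we need the cost of moving mass between two Gaussian components. If they are $R$ standard deviations apart and have log-weight ratio $\ell$, this cost is governed by
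$$
F(R,\ell)=\max_{0\le t\le1}\Big[\tfrac12t(1-t)R^2-t\ell\Big]. \tag{3.6}
$$
Visibility limits the distance $R$ at which a component can carry appreciable weight. This leads to the factors
$$
\Theta_{\rm tr}=e^{\gamma_{\rm tr}L+C\sqrt{sL}},\qquad
\Theta_{\rm rec}=\begin{cases}e^{\gamma_{\rm rec}L+C\sqrt{sL}},&\theta<1/2,\\ 1,&\theta>1/2.\end{cases}
$$

**Proposition 3.4 (Two weak Poincaré inequalities).** *In the setting of Proposition 3.2, let $h:\mathbb R^d\to[0,1]$ be locally Lipschitz.*

*(a) If $\theta\ne1/2$, there is $\ell\in[2,CL]$, independent of $h$ and $\lambda$, such that $e^\ell\nu\{h>0\}\le1$ implies*
$$
e^\ell\!\int h^2\,d\nu\le e^{-s}+CL\,\Theta_{\rm rec}\;qe^\ell\!\int|\nabla h|^2\,d\nu .
$$

*(b) For every $\theta$,*
$$
\operatorname{Var}_{\hat\nu}h\le e^{-s}+CL\,\Theta_{\rm tr}\;q\!\int|\nabla h|^2\,d\hat\nu .
$$

These inequalities are proved in Appendix C. Inserting them into (3.5) gives the upper bounds.

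**Theorem 3.5 (Sufficient intensities).** *Let Assumption 3.1 hold and let $\zeta\ge8$ be constant. Write*
$$
\operatorname{Err}(\Theta)=(1+T)NL^3\big(e^{-s/2}+\Theta/\zeta\big).
$$

*(a) Recovery. If $\theta\ne1/2$, then*
$$
\mathbb P\Big(|D_\Lambda(Z_\Lambda)-x_*|>C\sqrt{Lq_\Lambda}\Big)\le C\operatorname{Err}(\Theta_{\rm rec}).
$$

*(b) Tracking. For every $\theta$,*
$$
\sup_{\lambda\in[\lambda_0,\Lambda]}\|\mu_\lambda-\bar\pi_\lambda\|_{\rm TV}\le C\sqrt{\operatorname{Err}(\Theta_{\rm tr})}+C\,\frac{L+\sqrt m}{\zeta}.
$$

The proof is in Appendix D. To read off the exponents, take $s=\sqrt L$ and let $T$ and $N$ be polynomial in $L$. For any fixed $\beta>0$, recovery then holds with probability tending to one if $\zeta\ge e^{(\gamma_{\rm rec}+\beta)L}$. This includes $\theta=1/2$, since $\delta$ may be decreased slightly. Tracking holds if $\zeta\ge e^{(\gamma_{\rm tr}+\beta)L}$ and $\zeta/\sqrt m\to\infty$.

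### 3.3. Trapping and necessary intensities

The lower bounds already hold in the plane. Fix $\delta\in(0,1]$ and $\kappa>0$, and take
$$
A=(1\ \ 0),\quad x_*=0,\quad y=0,\quad \sigma_d=0,\quad \eta=\kappa q,\quad v=(\sqrt\delta,\sqrt{1-\delta}). \tag{3.7}
$$
Every prior on the line $\mathbb Rv$ satisfies condition 2 of Assumption 3.1 with $\varepsilon=0$. We now allow any continuous schedule $\zeta_\lambda\ge0$.

**Proposition 3.6 (Trapping in the outermost mode).** *In (3.7), let $p_0=\sum_jc_j\delta_{x_j}$ have finitely many atoms on $\mathbb Rv$, with $|x_j|\le|x_1|$. Put*
$$
\ell_j=\log\frac{c_j}{c_1}+\theta\,\frac{|x_1|^2-|x_j|^2}{2q},\qquad R_j^2=(1-\theta)\frac{|x_j-x_1|^2}{q},
$$
*and $\chi_\lambda(z)=\mathbb P(X\ne x_1\mid X+\sqrt q\,G=z)$. Then $\int\chi\,d\bar\pi=1-(\sum_je^{\ell_j})^{-1}$. For $\lambda_0\le\lambda_1\le\lambda_2\le\Lambda$,*
$$
\int\chi_{\lambda_2}\,d\mu_{\lambda_2}\le e^{T/\kappa}\sum_{j\ne1}\Big[e^{\ell_j(\lambda_1)}+C_\kappa\int_{\lambda_1}^{\lambda_2}(1+\zeta)\Big(1+\frac{|x_1|^2}{q}\Big)e^{-F(R_j,\ell_j)}\,d\lambda\Big]. \tag{3.8}
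$$

The same function $F$ controls both the upper and the lower bounds, and this is why they match.

**Theorem 3.7 (Necessary intensities).** *In (3.7), fix $\beta>0$ and let $L\to\infty$, with $q_{\lambda_0}\ge2$, $q_\Lambda\le\theta/2$, and $T=o(L)$. Put $\mathcal B=\int_{\lambda_0}^\Lambda(1+\zeta_\lambda)\,d\lambda$. For each of the following statements there are priors, with at most three atoms on $\mathbb Rv$ and $p_0\{x_*\}=e^{-L}$, for which it holds.*

*(a) If $\theta<1/2$ and $\mathcal B\le e^{(\gamma_{\rm rec}-\beta)L}$, then $\mathbb P\big(|D_\Lambda(Z_\Lambda)-x_*|\ge\sqrt L\big)\to1$.*

*(b) If $\mathcal B\le e^{(\gamma_{\rm tr}-\beta)L}$, then $\sup_\lambda\|\mu_\lambda-\bar\pi_\lambda\|_{\rm TV}\to1$.*

As $q_\Lambda\to0$, the error in (a) exceeds the radius in Theorem 3.5 by an unbounded factor. For $\theta>1/2$, take the prior in (b) and $\zeta=L^5$. The sampler then becomes almost singular to the surrogate posterior at an intermediate scale, and it still recovers the image with probability tending to one.

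In these planar examples the image is an unlikely sample of the prior. The recovery exponent is unchanged when the image is drawn from the prior.

**Corollary 3.8 (Typical images from a finite prior).** *Fix $\delta$, $\kappa$, and $\beta>0$. Take $\sigma_d=0$, $\eta=\kappa q$, and constant $\zeta$. Let $n\to\infty$, with $q_{\lambda_0}\ge2$, $q_\Lambda\to0$, and $T=o(\log n)$. Consider pairs $(A,p_0)$, in any dimensions, for which $p_0$ has at most $n$ atoms and no other mass, and any two atoms satisfy $|\Pi(x-x')|^2\ge\delta|x-x'|^2$. Draw $x_*\sim p_0$ and set $y=Ax_*$.*

*(a) If $\zeta\ge n^{\gamma_{\rm rec}+\beta}$, then $|D_\Lambda(Z_\Lambda)-x_*|\le C\sqrt{q_\Lambda\log n}$ with probability tending to one, uniformly over these pairs.*

*(b) If $\theta<1/2$ and $\zeta\le n^{\gamma_{\rm rec}-\beta}$, there are such pairs for which the error is at least $\sqrt{\log n}$ with probability tending to one.*

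The three results of this subsection are proved in Appendix E.

## 4. Consequences for schedule design

Table 1 evaluates the exponents for noiseless data and $\eta=\kappa q$. For a prior with $n$ atoms and a uniformly random row space of dimension $m\gg\log n$, the Johnson–Lindenstrauss lemma gives $\delta=(1-o(1))m/d$. In that case $\delta$ is the sampling ratio.

**Table 1.** The pair $(\gamma_{\rm rec},\gamma_{\rm tr})$.

| $\delta$ | Nominal continuation, $\kappa=1$ | Reduced continuation, $\kappa=1/4$ |
|---|---|---|
| $1$ | $(0,\ 1/2)$ | $(0,\ 1/5)$ |
| $3/4$ | $(2/5,\ 5/8)$ | $(0,\ 2/5)$ |
| $1/2$ | $(3/4,\ 3/4)$ | $(1/3,\ 3/5)$ |
| $1/16$ | $(31/4,\ 31/4)$ | $(19/4,\ 19/4)$ |

***Likelihood continuation.*** The nominal schedule $\eta=q$ halves the visibility. Its worst-case recovery intensity is therefore exponential for every $\delta<1$. If $\delta>1/2$, any $\kappa<2\delta-1$ makes it polynomial. This gives a theoretical reason to choose $\eta$ below the nominal value, as the experiments in [1] do.

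***Strong undersampling.*** Rejection sampling from the prior finds an atom of mass $e^{-L}$ in $e^L$ expected draws. The recovery exponent exceeds one exactly when $\theta<1/5$. In that range, the worst-case integrated intensity of (1.1) grows faster than the number of draws needed by rejection sampling.

## 5. Conclusion

Recovery and tracking have distinct critical Langevin intensities, and both are determined at exponential order by prior mass and visibility. They separate at $\theta=1/4$. The recovery exponent changes form at $\theta=1/3$ and vanishes at $\theta=1/2$, while the tracking exponent stays positive.

The results concern continuous dynamics with exact scores, and the lower bounds are specific to (1.1). For noisy data we prove recovery and tracking down to the terminal scale allowed by Assumption 3.1. We do not claim total-variation convergence to the clean posterior.

## Appendix A. The reference path

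Let $\mathcal L_x$ be $\mathcal L$ with $D(z)$ replaced by the constant $x$. By (3.2), $D\nu=\int x\varphi_x\,w(dx)$, so
$$
\mathcal L^*\nu=\int\mathcal L_x^*\varphi_x\,w(dx). \tag{A.1}
$$
If $\varphi$ is the density of $\mathcal N(c_\lambda,\Sigma_\lambda)$ and $\Sigma$ commutes with $M$, the Ornstein–Uhlenbeck moment equations give
$$
(\partial_\lambda-\mathcal L_x^*)\varphi=-\big[\dot c-(1+\zeta)(x-M^{-1}c)\big]\cdot\nabla\varphi+\tfrac12\big[\dot\Sigma+2(1+\zeta)M^{-1}\Sigma-2\zeta qI\big]:\nabla^2\varphi . \tag{A.2}
$$

**Proof of Proposition 3.2.** *Covariance.* The matrices $K,M,S$ are diagonal in a right singular basis of $A$, and $S=M=I$ on $\ker A$. Consider a measured direction. The eigenvalue $k$ of $K$ satisfies $1/\kappa\le k\le(N-1)/2$ and $|\dot k|\le6k$. With $B=\zeta+(1+\zeta)k$, equation (3.3) reads
$$
\dot S=2B(\zeta/B-S).
$$
Both $\zeta/B$ and the initial value lie in $[1/N,\kappa/(1+\kappa)]$, so $S$ remains in this interval.

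Next, $\dot S_{\lambda_0}=-2k/(1+k)$ and $\ddot S=-2B(\dot S+S\dot B/B)$, where $|S\dot B/B|\le6$. Hence $|\dot S|\le6$. Rearranging (3.3) gives
$$
(1+\zeta)(I-M^{-1}S)=\tfrac12\dot S+I-S,\qquad\text{so}\qquad \|I-M^{-1}S\|\le\frac4{1+\zeta}. \tag{A.3}
$$

*Mass and moments.* Put $g(x)^2=x^\top(I-S)x/q$. Since $I-S\succeq\Pi/(1+\kappa)$, Assumption 3.1 gives
$$
\sqrt\theta\,|x|/\sqrt q\le g(x)+\sqrt s\qquad\text{for $p_0$-almost every }x. \tag{A.4}
$$
On the ball $\mathsf B=\{|x|\le\varepsilon\}$ we have $g^2\le s$. Also, (A.4) implies $\theta|x|^2/4q\le(g^2+s)/2$. Therefore
$$
1\le w(\mathsf B)\le w(\mathbb R^d)\le e^{L+s/2},\qquad \int e^{\theta|x|^2/4q}\,dw\le e^{L+s}. \tag{A.5}
$$
This completes part 1. Part 2 follows from the conditional Jensen inequality under $J$.

*Defect.* Apply (A.2) with $c=Sx$ and $\Sigma=qS$. The second bracket vanishes by (3.3). By (A.3), the first bracket equals $Vx$, where $V=\frac12\dot S-I+S$ and $\|V\|\le4$. Moreover, $\partial_\lambda\log w=x^\top Vx/q$. Thus (A.1) gives
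$$
r(z)=\mathbb E_J\Big[\frac{x^\top Vx}{q}+\frac{x^\top VS^{-1/2}u}{\sqrt q}\ \Big|\ z\Big],\qquad u=(qS)^{-1/2}(z-Sx).
$$
Given $x$, the vector $u$ is standard Gaussian. Let $u'$ be its coordinate along $S^{-1/2}Vx$, or any coordinate if that vector is zero. Put $Y=|x|^2/q+u'^2$. The integrand is at most $6\sqrt N\,Y$ in absolute value, and (A.5) gives
$$
\int e^{\theta Y/4}\,dJ\le\sqrt2\,e^{L+s}\le e^{3L}.
$$
Set $Y_0=4(3L+\ell_+)/\theta$. Since $Y^2\le2Y_0^2+Ce^{\theta(Y-Y_0)/4}$,
$$
e^\ell\int_Er^2\,d\nu\le36N\,e^\ell\int_{z\in E}Y^2\,dJ\le36N(2Y_0^2+C).
$$
This proves part 3.

*Distance to the surrogate.* For $t\in[0,1]$, put $S_t=S+t(M-S)$ and $Q=S_t^{-1}(M-S)$. By (A.3), $S_t\succeq M/2$ and $\|Q\|\le8/\zeta$. The rank of $Q$ is at most $m$. Let $J_t$ be (3.2) built from $S_t$, and define $u$ accordingly. Then
$$
\partial_t\log J_t=\frac{x^\top S_tQx}{2q}+\frac{u^\top S_t^{1/2}Qx}{\sqrt q}+\tfrac12\big(u^\top Qu-\operatorname{tr}Q\big).
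$$
Since $S_t\preceq I-\Pi/(1+\kappa)$, the bounds (A.5) hold for each $t$. Jensen's inequality then gives $\mathbb E|x|^2/q\le CL$ under the normalized $J_t$. Hence
$$
\mathbb E|\partial_t\log J_t|\le C(L+\sqrt m)/\zeta .
$$
This expectation bounds the total-variation speed of the normalized $J_t$. Integrating over $t$ and taking $z$-marginals proves part 4. ∎

## Appendix B. The excess-mass identity

**Proof of Proposition 3.3.** Because $p_0$ has compact support, $D$ and all its spatial derivatives are bounded on $[\lambda_0,\Lambda]\times\mathbb R^d$. The initial density is a Schwartz function, so $\mu$ is a classical solution of $\partial_\lambda\mu=\mathcal L^*\mu$.

The function $H=\tilde\nu\,\psi(\mu/\tilde\nu)$ is locally $C^{1,1}$ and homogeneous of degree one in $(\mu,\tilde\nu)$. Its partial derivatives are $h$ and $\psi(f)-f\psi'(f)=-(h+h^2/2)$. Also, $\psi''(f)|\nabla f|^2=|\nabla h|^2$ almost everywhere. The chain rule therefore gives, in the sense of distributions,
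$$
(\partial_\lambda-\mathcal L^*)H=-\zeta q|\nabla h|^2\,\tilde\nu-\big(h+\tfrac12h^2\big)\,\tilde r\,\tilde\nu .
$$
Integrate over a time interval against $\phi(z/j)$, where $\phi$ is a smooth, radially nonincreasing cutoff equal to one on the unit ball. The drift has linear growth, so $\mathcal L[\phi(\cdot/j)]$ is bounded uniformly in $j$ and vanishes for $|z|<j$. Since $0\le H\le\mu$, its contribution tends to zero as $j\to\infty$. Monotone and dominated convergence in the remaining terms give (3.5). ∎

## Appendix C. The weak Poincaré inequalities

**Proof of Proposition 3.4.** Put $b=\theta/(1-\theta)$, $L'=L+s/2$, and $\xi(x)=S^{1/2}x/\sqrt q$. For a level $\ell\in[-L',CL]$, write
$$
\omega=e^\ell w,\qquad \bar h(x)=\int h\varphi_x,\qquad \mathcal E_x=q\int|\nabla h|^2\varphi_x,\qquad \mathcal E=\int\mathcal E_x\,\omega(dx).
$$
We may assume $\mathcal E<\infty$. The Gaussian Poincaré inequality gives $\operatorname{Var}_{\varphi_x}h\le\mathcal E_x$.

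*Step 1: two components.* Suppose $|\xi(x)-\xi(x')|\le R$, and let $x_t=(1-t)x+tx'$. Then
$$
\varphi_{x_t}=e^{t(1-t)|\xi(x)-\xi(x')|^2/2}\,\varphi_x^{1-t}\varphi_{x'}^t\le e^{F(R,\ell)}\big(\varphi_x+e^\ell\varphi_{x'}\big). \tag{C.1}
$$
We have $\frac d{dt}\bar h(x_t)=\int\nabla h\cdot S(x'-x)\,\varphi_{x_t}$ and $|S(x'-x)|\le\sqrt q\,R$. The Cauchy–Schwarz inequality gives
$$
\big(\bar h(x)-\bar h(x')\big)^2\le R^2e^{F(R,\ell)}\big(\mathcal E_x+e^\ell\mathcal E_{x'}\big). \tag{C.2}
$$

*Step 2: truncation.* Since $|\xi|^2=|x|^2/q-g^2$, inequality (A.4) implies
$$
|\xi|^2\le\frac{(g+\sqrt s)^2}{\theta}-g^2\le\Big(\frac g{\sqrt b}+\sqrt{\frac s{\theta(1-\theta)}}\Big)^2 .
$$
Let $\mathsf G$ be the set where (A.4) holds and $g^2\le2(L'+\ell+s)$. By (3.1), $\omega(\mathsf G^c)\le e^{-s}$. Define
$$
R_0=\sqrt{2(L'+\ell)/b},\qquad R=R_0+C_1\sqrt s\ge1,
$$
with $C_1=C_1(\theta)$ chosen so that $|\xi|+\sqrt s\le R$ on $\mathsf G$. On $\mathsf B$ we have $|\xi|\le\sqrt s$. Thus (C.2) applies to every $x\in\mathsf G$ and $x'\in\mathsf B$. Furthermore, $R^2\le R_0^2+C\sqrt{sL}\le CL$, and
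$$
F(R,\ell)\le F_0(\ell)+C\sqrt{sL},\qquad F_0(\ell):=\max_{0\le t\le1}\Big[t(1-t)\frac{L'+\ell}{b}-t\ell\Big]. \tag{C.3}
$$

*Step 3: part (a).* Let $\ell\ge2$, and let $\mathsf O$ be the set of $x$ for which $\varphi_x$ gives mass more than $1/2$ to $\{h>0\}$. The hypothesis implies $\omega(\mathsf O)\le2$.

For $x\notin\mathsf O$, Cauchy–Schwarz gives $\bar h(x)^2\le\frac12\int h^2\varphi_x$. Consequently,
$$
\int h^2\varphi_x\le2\mathcal E_x,\qquad \bar h(x)^2\le\mathcal E_x\qquad(x\notin\mathsf O).
$$
Since $\omega(\mathsf B\setminus\mathsf O)\ge e^\ell-2\ge e^\ell/2$, some $x'\in\mathsf B\setminus\mathsf O$ satisfies $e^\ell\mathcal E_{x'}\le2\mathcal E$. In particular, $2\bar h(x')^2\le\mathcal E$. For $x\in\mathsf O\cap\mathsf G$, inequality (C.2) now gives
$$
\int h^2\varphi_x\le\mathcal E_x+\mathcal E+2R^2e^{F(R,\ell)}(\mathcal E_x+2\mathcal E).
$$
Integrating against $\omega$ over $\mathsf O^c$, $\mathsf O\cap\mathsf G$, and $\mathsf O\setminus\mathsf G$ yields
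$$
e^\ell\int h^2\,d\nu\le e^{-s}+14R^2e^{F(R,\ell)}\mathcal E .
$$

It remains to choose the level. Take $\ell=\alpha L'+2$, with $\alpha=\alpha(\theta)\ge0$. Then
$$
F_0(\ell)\le L'\max_{0\le t\le1}\Big[t(1-t)\frac{1+\alpha}b-t\alpha\Big]+C .
$$

- If $\theta\le1/3$, take $\alpha=0$. The maximum is $1/(4b)=\gamma_{\rm rec}$.
- If $1/3<\theta<1/2$, take $\alpha=(2b-1)/(1-b)$. The bracket becomes $2t-t^2/(1-b)$, whose maximum is $1-b=\gamma_{\rm rec}$.
- If $\theta>1/2$, then $b>1$. We have $R\le(\sqrt{2(1+\alpha)/b}+C)\sqrt{L'}$, with $C$ independent of $\alpha$. A large enough $\alpha$ therefore gives $R^2\le2\ell$, and hence $F(R,\ell)=0$.

Together with (C.3), these choices prove (a).

*Step 4: part (b).* Take $\ell=-\log\nu(\mathbb R^d)\in[-L',0]$. Then $\omega$ is a probability measure, and
$$
\operatorname{Var}_{\hat\nu}h\le\mathcal E+\operatorname{Var}_\omega\bar h .
$$

Suppose first that $\ell\le-(1-\theta)L'$. Apply (C.2) to pairs in $\mathsf G$, with $(2R,0)$ in place of $(R,\ell)$. This gives
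$$
\operatorname{Var}_\omega\bar h=\tfrac12\iint\big(\bar h(x)-\bar h(x')\big)^2\,d\omega\,d\omega\le e^{-s}+4R^2e^{R^2/2}\mathcal E .
$$
Here $R_0^2/2\le\theta L'/b=(1-\theta)L'\le\gamma_{\rm tr}L'$, which proves (b) in this case.

Suppose instead that $\ell\ge-(1-\theta)L'$. Since $\omega(\mathsf B)\ge e^\ell$, some $x'\in\mathsf B$ satisfies $e^\ell\mathcal E_{x'}\le\mathcal E$. Therefore
$$
\operatorname{Var}_\omega\bar h\le\int\big(\bar h(x)-\bar h(x')\big)^2\,\omega(dx)\le e^{-s}+2R^2e^{F(R,\ell)}\mathcal E .
$$
The function $F_0$ is convex, with $F_0(0)=L'/(4b)$ and $F_0(-(1-\theta)L')=(1-\theta)L'$. Thus $F_0(\ell)\le\gamma_{\rm tr}L'$, and (C.3) completes the proof. ∎

## Appendix D. Sufficient intensities

**Proof of Theorem 3.5.** *(a)* Apply Proposition 3.3 to $\tilde\nu=e^\ell\nu$, with $\ell$ from Proposition 3.4(a). Its defect is $r$. At $\lambda_0$ we have $\mu=\hat\nu\le\tilde\nu$, so $\Psi(\lambda_0)=0$. At every scale,
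$$
\tilde\nu\{h>0\}=\tilde\nu\{f>1\}\le\mu(\mathbb R^d)=1 .
$$
Hence Propositions 3.2(3) and 3.4(a) both apply. Put $\mathcal E=q\int|\nabla h|^2\,d\tilde\nu$, $P=C\sqrt N\,L$, and $C_*=CL\Theta_{\rm rec}$. Cauchy–Schwarz in (3.5) gives
$$
\Psi'\le-\zeta\mathcal E+2P\sqrt{e^{-s}+C_*\mathcal E}\le2Pe^{-s/2}+\frac{P^2C_*}{\zeta}. \tag{D.1}
$$
Thus $\Psi(\Lambda)\le C\operatorname{Err}(\Theta_{\rm rec})$.

By Proposition 3.2(2), the set $E=\{\theta|D_\Lambda|^2>4q_\Lambda(L+\ell+2s)\}$ has $\tilde\nu_\Lambda(E)\le e^{-s}$. By (3.4),
$$
\mu_\Lambda(E)\le\Psi(\Lambda)+\tfrac32e^{-s}.
$$
Since $L+\ell+2s\le CL$, this proves (a).

*(b)* Take $\tilde\nu=\hat\nu$. Since $\frac d{d\lambda}\nu(\mathbb R^d)=\int r\,d\nu$, its defect is $r-\int r\,d\hat\nu$. Again $\Psi(\lambda_0)=0$. Proposition 3.2(3), with $E=\mathbb R^d$ and $e^{-\ell}=\nu(\mathbb R^d)$, gives $\|r\|_{L^2(\hat\nu)}\le P$.

The map $t\mapsto t+t^2/2$ is 2-Lipschitz on $[0,1]$. The last term of (3.5) is therefore at most
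$$
\big|\operatorname{Cov}_{\hat\nu}(h+h^2/2,\,r)\big|\le2P\sqrt{\operatorname{Var}_{\hat\nu}h}.
$$
By Proposition 3.4(b), inequality (D.1) holds with $C_*=CL\Theta_{\rm tr}$. Finally, (3.4) and $\Psi\le1$ give
$$
\|\mu-\hat\nu\|_{\rm TV}=\int(f-1)_+\,d\hat\nu\le\Psi+\sqrt{2\Psi}\le3\sqrt\Psi .
$$
Adding Proposition 3.2(4) proves (b). ∎

## Appendix E. Trapping and necessary intensities

**Proof of Proposition 3.6.** Use (3.1) with $S=M=\operatorname{diag}(\kappa/(1+\kappa),1)$, and write $\varphi_j=\varphi_{x_j}$. Since $v^\top(I-M)v=\theta$,
$$
\bar\pi\propto\sum_je^{\ell_j}\varphi_j,\qquad 1-\chi=\frac{\varphi_1}{\sum_je^{\ell_j}\varphi_j}.
$$
This gives the formula for $\int\chi\,d\bar\pi$.

*A pointwise bound.* Let $u_1$ be the first coordinate of $(qM)^{-1/2}(z-Mx_j)$. By (A.2),
$$
(\partial_\lambda-\mathcal L_{x_j}^*)\varphi_j=\kappa^{-1}(u_1^2-1)\varphi_j\ge-\kappa^{-1}\varphi_j .
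$$
Also $\dot\ell_j\ge0$, because $|x_j|\le|x_1|$. By (A.1), the function
$$
\tilde\nu=e^{(\lambda-\lambda_0)/\kappa}\sum_je^{\ell_j}\varphi_j
$$
therefore has nonnegative defect. It dominates $\mu$ at $\lambda_0$, so Proposition 3.3 gives $\Psi\equiv0$. That is, $\mu\le\tilde\nu$ at every scale. In particular,
$$
\int\chi_{\lambda_1}\,d\mu_{\lambda_1}\le e^{T/\kappa}\sum_{j\ne1}e^{\ell_j(\lambda_1)} .
$$

*The flux.* The function $1-\chi$ is the first softmax weight of the numbers $\log c_j+(x_j\cdot z-|x_j|^2/2)/q$. Differentiation gives
$$
|\partial_\lambda\chi|\le C\,\frac{|x_1|^2+|z|^2}{q}\,\chi(1-\chi),\qquad
|\nabla\chi|\le\frac{2|x_1|}{q}\,\chi(1-\chi),\qquad
|\Delta\chi|\le\frac{4|x_1|^2}{q^2}\,\chi(1-\chi).
$$
Hence
$$
|(\partial_\lambda+\mathcal L)\chi|\le C_\kappa(1+\zeta)\,\frac{|x_1|^2+|z|^2}{q}\,\chi(1-\chi).
$$
Let $t_j$ attain the maximum in $F(R_j,\ell_j)$. We have
$$
\chi\le\sum_{j\ne1}\min\{1,e^{\ell_j}\varphi_j/\varphi_1\}\le\sum_{j\ne1}\big(e^{\ell_j}\varphi_j/\varphi_1\big)^{t_j}.
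$$
The equality in (C.1) then gives
$$
\chi(1-\chi)\,\mu\le e^{T/\kappa}\chi\varphi_1\le e^{T/\kappa}\sum_{j\ne1}e^{-F(R_j,\ell_j)}\,\varphi_{(1-t_j)x_1+t_jx_j}.
$$
Each Gaussian on the right has second moment at most $|x_1|^2+2q$. Dynkin's formula for $\chi_\lambda(Z_\lambda)$ on $[\lambda_1,\lambda_2]$ proves (3.8). ∎

**Proof of Theorem 3.7.** Write $\rho=1/q$. Its range contains $[1/2,2/\theta]$, and $\rho\le e^{2T}=e^{o(L)}$. Let $x_1=\sqrt{2L}\,v$ and $x_2=0$, with $c_2=e^{-L}$. In each example, $x_1$ receives all mass not assigned elsewhere. The factors $e^{T/\kappa}$ and $1+|x_1|^2/q$ in (3.8) are $e^{o(L)}$. Fix $\tau\in(0,1/2)$, small in terms of $\theta$ and $\beta$.

Whenever $c_2/c_1=e^{-L+o(L)}$, we have $\ell_2=(\theta\rho-1)L+o(L)$ and $R_2^2/2=(1-\theta)\rho L$. Thus, uniformly in $\rho$ and $t\in[0,1]$,
$$
F(R_2,\ell_2)/L\ge t+t\rho\big[(1-t)(1-\theta)-\theta\big]-o(1). \tag{E.1}
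$$

*(a)* Use only these two atoms. Choose $\lambda_1$ at $\rho=(1-\tau)/\theta$, so that $\ell_2(\lambda_1)=-\tau L+o(L)$.

If $\theta\le1/3$, take $t=1/2$ in (E.1). For $\lambda\ge\lambda_1$, this gives
$$
F(R_2,\ell_2)/L\ge\frac12+\frac{(1-3\theta)\rho}4-o(1)\ge\gamma_{\rm rec}-\frac\tau{4\theta}-o(1).
$$
If $1/3<\theta<1/2$, take $t=(1-2\theta)/(1-\theta)$. The bracket in (E.1) vanishes, so $F/L\ge\gamma_{\rm rec}-o(1)$.

For $\tau<4\theta\beta$, inequality (3.8) gives $\int\chi_\lambda\,d\mu_\lambda\to0$ uniformly in $\lambda\ge\lambda_1$. Since $D=(1-\chi)x_1$, part (a) follows.

*(b)* If $\theta\le1/4$, the two exponents agree and we use the same prior. At $\rho=2/\theta$ we have $\int\chi\,d\bar\pi\to1$ and $\int\chi\,d\mu\to0$. As $0\le\chi\le1$, the total-variation distance tends to one.

If $\theta>1/4$, add the atom $x_3=-\sqrt{1-\tau}\,x_1$ with mass $c_3=e^{-\tau\theta L}$. Then
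$$
\ell_3=\tau\theta(\rho-1)L+o(1),\qquad \frac{R_3^2}8=\frac{(1+\sqrt{1-\tau})^2}{4}(1-\theta)\rho L .
$$
Choose $\lambda_1$ and $\lambda_2$ at $\rho=1-\tau$ and $\rho=1+\tau$. At $\lambda_1$, both $e^{\ell_2}$ and $e^{\ell_3}$ are exponentially small in $L$. On $[\lambda_1,\lambda_2]$, take $t=1$ for $j=2$ and $t=1/2$ for $j=3$ in (3.6). This gives
$$
F(R_j,\ell_j)\ge\big(1-\theta-O(\tau)-o(1)\big)L,\qquad j=2,3.
$$
For small $\tau$, inequality (3.8) therefore gives $\int\chi\,d\mu_{\lambda_2}\to0$. On the other hand, $\ell_3(\lambda_2)\to\infty$, so $\int\chi\,d\bar\pi_{\lambda_2}\to1$. ∎

**Proof of Corollary 3.8.** *(a)* Take $s=\sqrt{\log n}$ and $L=\log n+s$. The atoms of mass below $e^{-L}$ have total mass at most $e^{-s}$. For every other atom, apply Theorem 3.5(a) with $\varepsilon=0$. If $\theta=1/2$, first decrease $\delta$ slightly; the constant then depends on $\beta$ as well.

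*(b)* Put $L=\log n$ and $a=\sqrt{2L}\,v$. Work in $(\mathbb R^2)^{n-1}$, and let $A$ observe the first coordinate of each block. Give the origin mass $1/L$. Divide the remaining mass equally among the $n-1$ vectors that equal $a$ in one block and vanish in the others. Every pair of atoms satisfies the visibility condition with equality.

With probability $1-1/L$, the image $x_*$ is nonzero. Fix such an image, and let $U$ be the block of $Z$ in which it is nonzero. In the untranslated coordinates,
$$
dU=(1+\zeta)\big[P_\lambda a-U-K(U-a)\big]\,d\lambda+\sqrt{2\zeta q}\,dW,\qquad K=\operatorname{diag}(1/\kappa,0),
$$
where $P_\lambda$ is the denoising posterior probability of $x_*$ given $Z_\lambda$.

Let $\widetilde U$ solve the planar dynamics for the prior restricted to $\{0,x_*\}$ and renormalized, driven by the same $W$. It satisfies the same equation with $P_\lambda$ replaced by the two-atom posterior probability $\widetilde P_\lambda(\widetilde U)$. Removing competitors increases the posterior probability of $x_*$, so $P_\lambda\le\widetilde P_\lambda(U)$. The function $\widetilde P_\lambda$ is Lipschitz and nondecreasing in each coordinate, since $a$ has nonnegative coordinates.

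Both initial laws are mixtures of $\mathcal N(a,qM)$ and $\mathcal N((I-M)a,qM)$. The first mean dominates the second coordinatewise, and it has greater weight for $\widetilde U$. We may therefore couple the initial states so that $U\le\widetilde U$ coordinatewise.

The Brownian terms cancel in $U-\widetilde U$. Hence $\Xi=\sum_{i=1}^2(U_i-\widetilde U_i)_+$ satisfies $\Xi'\le c\,\Xi$ almost everywhere, for some finite $c$, and starts at zero. Gronwall's inequality gives $U\le\widetilde U$ throughout. Thus $P_\Lambda\le\widetilde P_\Lambda(\widetilde U_\Lambda)$.

After the reflection $z\mapsto a-z$, the process $\widetilde U$ is the two-atom example above, with $c_2/c_1=(L-1)/(n-1)=e^{-L+o(L)}$. Its integrated intensity is $T(1+\zeta)\le e^{(\gamma_{\rm rec}-\beta')L}$ for some $\beta'>0$ and all large $n$. The proof of Theorem 3.7(a) gives $\mathbb E\widetilde P_\Lambda(\widetilde U_\Lambda)\to0$. Since
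$$
|D_\Lambda(Z_\Lambda)-x_*|\ge(1-P_\Lambda)\sqrt{2L},
$$
the result follows. ∎

## References

1. Z. Liu, T. Pang, R. Wang, and Y. Zheng, *A posterior-dynamics framework for imaging inverse problems with pretrained diffusion priors*, arXiv:2608.15144, 2026.
2. A. Jalal, M. Arvinte, G. Daras, E. Price, A. G. Dimakis, and J. Tamir, *Robust compressed sensing MRI with deep generative priors*, NeurIPS, 2021.
3. W. Guo, M. Tao, and Y. Chen, *Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling*, arXiv:2407.16936, 2024.
4. A. Parulekar, L. Rout, K. Shanmugam, and S. Shakkottai, *Efficient approximate posterior sampling with annealed Langevin Monte Carlo*, arXiv:2508.07631, 2025.
5. Z. Xun, S. Gupta, and E. Price, *Posterior sampling by combining diffusion models with annealed Langevin dynamics*, arXiv:2510.26324, 2025.
6. I. Lee, X. Xu, and Y. Chi, *Diffusion models are provably efficient priors for sparse recovery*, arXiv:2611.24602, 2026.
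7. A. Bora, A. Jalal, E. Price, and A. G. Dimakis, *Compressed sensing using generative models*, ICML, 2017.
8. V. Shah and C. Hegde, *Solving linear inverse problems using GAN priors: An algorithm with provable guarantees*, ICASSP, 2018.
9. O. Leong and Y. Traonmilin, *A recovery theory for diffusion priors: Deterministic analysis of the implicit prior algorithm*, arXiv:2509.20511, 2025.
10. S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun, *Diffusion posterior sampling is computationally intractable*, ICML, 2024.
11. O. Chehab, A. Korba, A. Stromme, and A. Vacher, *Provable convergence and limitations of geometric tempering for Langevin dynamics*, arXiv:2410.09697, 2024.
12. W. Porteous, A. Parulekar, S. Motsch, S. Shakkottai, and M. G. Delgadino, *Diffusion-based posterior sampling: A Feynman–Kac analysis of bias and stability*, arXiv:2605.06538, 2026.
13. B. Hajek, *Cooling schedules for optimal annealing*, Math. Oper. Res., 13 (1988).
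14. R. Holley and D. Stroock, *Simulated annealing via Sobolev inequalities*, Comm. Math. Phys., 115 (1988).
15. K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu, *Locally stationary distributions: A framework for analyzing slow-mixing Markov chains*, FOCS, 2024.
16. M. Röckner and F.-Y. Wang, *Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups*, J. Funct. Anal., 185 (2001).
17. B. Huang, S. Mohanty, A. Rajaraman, and D. X. Wu, *Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses*, arXiv:2411.09075, 2024.
18. A. Schlichting, *Poincaré and log-Sobolev inequalities for mixtures*, Entropy, 21 (2019).
19. H.-B. Chen, S. Chewi, and J. Niles-Weed, *Dimension-free log-Sobolev inequalities for mixture distributions*, arXiv:2102.11476, 2021.
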